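\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,booktabs,pifont,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\NX}{\mathrm{N}_{\X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\fineass}{\hfill$\square$}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{\LARGE\bf Single-sample Tikhonov equilibrium seeking without\\
monotonicity in games with strategic complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

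\begin{abstract}
Pricing games, including competition among ride-hailing platforms, often violate the monotonicity assumption of stochastic equilibrium seeking. They have strategic complements instead, a structure that allows many equilibria and even chaotic gradient dynamics. We prove that the single-sample Tikhonov iteration converges in such games, provided that the gain of its regularization is drawn at random, once. From every initial point, the iterates converge almost surely to a solution of the associated variational inequality. The residual of the last iterate is $O(k^{-b})$ with high probability, for any chosen $b<1/5$, with constants polynomial in the dimension. No convexity, uniqueness, irreducibility or excitation by the noise is required. The exponent $1/5$ is optimal for this iteration, and without regularization no such polynomial rate exists. Under shared price caps, variational equilibria become PPAD-hard, whereas generalized equilibria remain computable with one sample per iteration.
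\end{abstract}

\section{Introduction}
A ride-hailing platform sets its fares while facing uncertain demand, rival platforms and a regulator. Fabiani and Franci \cite{ff} model this market as a stochastic generalized Nash equilibrium problem (SGNEP). Building on \cite{koshal}, they propose a projected gradient scheme with vanishing Tikhonov regularization, which uses one sample per iteration and is designed for monotone games. Recent results on Tikhonov methods and on last-iterate rates also assume monotonicity or cocoercivity \cite{tatarenko,kim,chandak}, while nonconvex costs can be handled when there is a potential \cite{xiao}. The ride-hailing game, however, need not be monotone (\S\ref{sec:app}). The property that it has for all parameter values is \emph{strategic complementarity}, or supermodularity: higher rival prices make a price increase more attractive.

Equilibria of supermodular games can be reached by schemes that start at an extreme profile and move in one direction \cite{topkis}. Ordinary gradient play from an arbitrary profile is much less understood. The theory of adaptive learning confines play between the extreme equilibria \cite{milgrom}, which gives convergence only when they coincide. Between them anything can happen, since reversing time in Smale's construction \cite{smale} embeds arbitrary dynamics in a cooperative system. Hirsch \cite{hirsch} proved that almost every bounded orbit of a smooth irreducible cooperative system nevertheless approaches the equilibria. The works closest to ours are the stochastic approximation counterparts of that theorem, by Bena\"im \cite{benaim} and by Bena\"im and Faure \cite{faure}. They require smoothness, irreducibility and sufficiently exciting noise, and they give no finite-time bound. Comparison arguments have also recently given global convergence of symmetric play in a particular family of pricing games \cite{bichler}. To our knowledge, no polynomial bound for gradient play from an arbitrary start is known for general supermodular games, even with exact gradients. Table~\ref{tab} compares these results with ours.

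\begin{table}[b]
\centering
\begin{tabular}{lccc}
\toprule
 & Here & \cite{ff,koshal} & \cite{benaim,faure}\\
\midrule
\textsc{Nonmonotone games} & \cmark & \xmark & \cmark\\
\textsc{Lipschitz gradients suffice} & \cmark & \cmark & \xmark\\
\textsc{Degenerate noise} & \cmark & \cmark & \xmark\\
\textsc{Last-iterate rate} & \cmark & \xmark & \xmark\\
\bottomrule
\end{tabular}
\caption{Single-sample schemes. The first and last columns assume complementarity, the middle one monotonicity.}\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item With a random regularization gain, the Tikhonov iteration converges almost surely in games with strategic complements, at a polynomial last-iterate rate. The constraints may be local bounds and shared limits on price gaps (\S\ref{sec:conv}).
\item The best rate exponent of this iteration is exactly $1/5$. It drops to zero if the regularization is removed (\S\ref{sec:sharp}).
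\item Under price caps, variational equilibria are PPAD-hard, but generalized equilibria are tractable. In particular, the Tikhonov iteration solves the ride-hailing game without assuming that it is convex or monotone (\S\ref{sec:caps}).
\end{itemize}

The main proof rests on one observation. Running a trajectory faster by a factor $1+1/t$ advances it by one time unit at time $t$, yet perturbs its equation by only $O(1/t)$. A small change of the gain dominates this perturbation. Trajectories are bounded and ordered by their gain, so for most gains a small change has a small effect. Hence the trajectory must be almost at rest. Comparison with a time-rescaled solution is a device from the theory of homogeneous evolution equations \cite{bc}, and the use of monotone dependence on a parameter is akin to Struwe's monotonicity trick \cite{struwe}.

\subsection{Notation and Preliminaries}
\paragraph{Notation}
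The norm $\|\cdot\|$ is Euclidean and $\one$ is the vector of ones. Inequalities between vectors, the positive part $(\cdot)_+$, the maximum $\vee$, the minimum $\wedge$, and upper and lower limits are all taken coordinatewise. We write $\proj_\X$ and $\NX$ for the projection onto a closed convex set $\X$ and for its normal cone.

\paragraph{Projected flows}
If $G$ is Lipschitz on $\X$, then $\dot y\in-G(y)-\NX(y)$ has a unique locally Lipschitz solution from each point of $\X$ \cite{brezis}. The normal term is orthogonal to $\dot y$ almost everywhere (a.e.), so
\begin{equation}\label{eq:energy}
\|\dot y\|^2=-\langle G(y),\dot y\rangle,\qquad \|\dot y\|\le\|G(y)\|.
\end{equation}

\section{Price competition among ride-hailing firms}\label{sec:app}
We recall the model of \cite[\S II]{ff}, with its equality constraints eliminated. Each of $N\ge2$ firms sets a price $p_{i,h}\in[p_0,p^{\max}_{i,h}]$ in every area $h$ and pays its drivers $\beta p_{i,h}$. The floor $p_0=\underline w/\beta>0$ comes from a minimum wage $\underline w$. The share of drivers who accept to work is proportional to $p_{i,h}-p_0$. With $\sigma_{i,h}=\sum_{j\ne i}p_{j,h}$, the sampled cost (negative profit) of firm $i$ is
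\begin{multline}\label{eq:ride}
J_i=\sum_h \hat K_{i,h}\,p_{i,h}(p_{i,h}-p_0)\\
\times\Big[\beta-c_h(\xi)\Big(\bar p-p_{i,h}+\frac{\theta_i\sigma_{i,h}}{N-1}\Big)\Big].
\end{multline}
Here $\hat K_{i,h}>0$ is proportional to the fleet size, $\theta_i\in[0,1]$ measures substitutability, and $\bar p$ is the maximum service price. The quantity $\bar p\,c_h(\xi)\ge0$ is the random number of riders per registered driver. We take $c_h$ bounded, with mean $\bar c_h>0$. The regulator imposes
\begin{equation}\label{eq:cap}
\textstyle\sum_i p_{i,h}\le N\bar p_h\quad\text{for all }h,
\end{equation}
where $\bar p_h>p_0$.

The derivative of \eqref{eq:ride} with respect to $p=p_{i,h}$ is
\begin{multline}\label{eq:marg}
\varphi_{i,h}(p,\sigma,\xi)=\hat K_{i,h}(2p-p_0)\\
\times\Big[\beta+c_h(\xi)\Big(p+\frac{p(p-p_0)}{2p-p_0}-\bar p-\frac{\theta_i\sigma}{N-1}\Big)\Big].
\end{multline}
When all prices equal $p_0$, the expected second derivative is $2\hat K_{i,h}[\beta-\bar c_h(\bar p-(2-\theta_i)p_0)]$. It is negative for $\bar p=35$, $\beta=0.9$, $\underline w=12$, $\theta_i=0.8$ and two riders per driver, which are values within the ranges of \cite[Table II]{ff}. Thus convexity and monotonicity can both fail.

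Two other properties always hold. First, \eqref{eq:marg} is nonincreasing in $\sigma$ for every $\xi$. Second, the expectation of its bracket is strictly increasing in $p$. Hence $\EE\varphi_{i,h}(\cdot,\sigma,\xi)$ changes sign at most once, from negative to positive. We call this \emph{single crossing}.

\section{Stochastic generalized Nash equilibrium problem with strategic complements}\label{sec:game}
Agent $i\in\{1,\dots,N\}$ controls a block $x_i$ of $x\in\RR^n$ and minimizes $\EE[J_i(x,\xi_i)]$ subject to $x\in\X$. A stochastic generalized Nash equilibrium (SGNE) is a point of $\X$ at which no agent gains by a feasible unilateral deviation. The indices $l,l'$ denote scalar coordinates. The sampled and expected pseudogradients are
\[
\hat F(x,\xi)=\operatorname{col}\big((\nabla_{x_i}J_i(x,\xi_i))_i\big),\qquad \FF(x)=\EE\hat F(x,\xi).
\]

\begin{assumption}[Constraints]\label{as:X}
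For a box $\Omega\subseteq[1,D]^n$ and numbers $d_{ll'}\in\RR\cup\{\infty\}$,
\[
\X=\{x\in\Omega: x_l-x_{l'}\le d_{ll'}\text{ for all }l,l'\}\ne\emptyset .
\]
\end{assumption}

\begin{assumption}[Strategic complements]\label{as:Z}
If $x,y\in\Omega$, $x\le y$ and $x_l=y_l$, then $\hat F_l(x,\xi)\ge\hat F_l(y,\xi)$ for all $\xi$. \fineass
\end{assumption}

\begin{assumption}[Regularity]\label{as:L}
For every $\xi$, the map $\hat F(\cdot,\xi)$ is $1$-Lipschitz on $\Omega$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\|\hat F(x,\xi)\|_\infty\le1$. \fineass
\end{assumption}

The constants $1$ are normalizations, obtained by translating the box and rescaling the costs. Assumption~\ref{as:X} includes the case $\X=\Omega$. Caps such as \eqref{eq:cap} are treated in \S\ref{sec:caps}.

The stochastic variational inequality (SVI) of the game asks for $x^*\in\X$ such that
\begin{equation}\label{eq:svi}
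\langle\FF(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in\X.
\end{equation}
Its solutions satisfy the first-order conditions of all agents. If each expected cost is pseudoconvex in the agent's own variable, they are SGNE, called variational (v-SGNE). They are the zeros of the $3$-Lipschitz residual
\[
r(x)=\|x-\proj_\X(x-\FF(x))\|.
\]

We record three consequences of the assumptions. First, for $x,y\in\X$, $\delta\ge0$ and $w=(y-x-\delta\one)_+$,
\begin{equation}\label{eq:lattice}
x+w\in\X,\qquad y-w\in\X .
\end{equation}
Indeed, these points are $x\vee(y-\delta\one)$ and $y\wedge(x+\delta\one)$. They lie in $\Omega$, and $\vee$ and $\wedge$ preserve difference constraints. This property is known as L$^\natural$-convexity \cite{murota}.

Second, $\proj_\X$ preserves order. Let $u\le v$, $y=\proj_\X u$, $x=\proj_\X v$ and $w=(y-x)_+$. By \eqref{eq:lattice}, $\langle y-u,w\rangle\le0$ and $\langle v-x,w\rangle\le0$. Adding gives $\|w\|^2\le\langle u-v,w\rangle\le0$.

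Third, for $x,y\in\Omega$,
\begin{equation}\label{eq:kamke}
y_l\ge x_l\ \Longrightarrow\ \FF_l(x)-\FF_l(y)\le\|(y-x)_+\|_\infty ,
\end{equation}
because $\FF_l(y)\ge\FF_l(x\vee y)$ by Assumption~\ref{as:Z}.

\section{Randomized stochastic Tikhonov relaxation}\label{sec:algo}

\begin{algorithm}[t]
\caption{Randomized stochastic Tikhonov relaxation}\label{alg}
\smallskip
\textbf{Initialization}: Any $x^0\in\X$. Agent $i$ draws a gain $s_i$.\\
\textbf{Iteration} $k$: Agent $i$ draws one sample $\xi_i^k$ and computes
\[
\tilde x_i^{k}=x_i^k-\alpha_k\big(\nabla_{x_i}J_i(x^k,\xi_i^k)+s_i\eps_kx_i^k\big).
\]
Then $x^{k+1}=\proj_\X(\tilde x^k)$.
\smallskip
\end{algorithm}

Algorithm~\ref{alg} is the primal iteration of \cite{koshal,ff} with a random factor in front of the regularization. If $\X$ is a product over the agents, each agent projects locally. Shared gap constraints require a coordinator to perform the projection. The samples $\xi^k$ are i.i.d.\ over $k$ and independent of the gains.

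\begin{assumption}[Parameters]\label{as:step}
We have $\alpha_k=\frac14(k+1)^{-a}$ and $\eps_k=(k+1)^{-b}$, where
\[
0<4b<a<1-b .
\]
The gains $s_i$ are uniform on $[1,2]$, and are either independent or all equal. \fineass
\end{assumption}

Every $b<1/5$ is admissible with $a=4/5$.

\subsection{Convergence analysis}\label{sec:conv}
Assumptions~\ref{as:X}--\ref{as:step} are in force in this subsection. The letter $C$ denotes constants, possibly different at each occurrence, that are bounded by a polynomial in $n$ and $D$. The polynomial depends only on $(a,b)$.

We run the algorithm for all gains $s\in[\frac12,\frac52]^N$ at once, with the same $x^0$ and the same samples. Let $S$ be the diagonal matrix that multiplies block $i$ by $s_i$, and write $s\pm\eta$ for $s\pm\eta\one$. Put $t_k=\sum_{j<k}\alpha_j$. For $t\in[t_k,t_{k+1})$, set $x^s(t)=x^k$, $\alpha(t)=\alpha_k$ and $\eps(t)=\eps_k$.

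Since $\alpha_k(1+\frac52\eps_k)\le1$, the map $x\mapsto x-\alpha_k(\hat F(x,\xi)+\eps_kSx)$ preserves order on $\Omega$. It is nonincreasing in $s$ because $x\ge\one$. By induction, for $s\in[1,2]^N$ and $0\le\eta\le\frac12$,
\begin{equation}\label{eq:order}
x^{s+\eta}(t)\le x^s(t)\le x^{s-\eta}(t)\quad\text{for all }t.
\end{equation}
The laws of $s$ and $s\pm\eta$ are within $N\eta$ in total variation. Thus every measurable $f$ with values in $[0,D]$, which may also depend on the samples, satisfies
\begin{equation}\label{eq:shift}
|\EE f(s\pm\eta)-\EE f(s)|\le DN\eta .
\end{equation}

Let $\mu=b/(1-a)$. The quantities $t_k/k^{1-a}$, $\eps(t)t^\mu$ and $\alpha(t)t^{a/(1-a)}$ tend to positive constants, and
\begin{equation}\label{eq:epsvar}
0\le\eps(t)-\eps(t+1)\le Ct^{-\mu-1}\quad(t\ge1).
\end{equation}
Assumption~\ref{as:step} allows us to fix $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
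\mu+2\gamma\le1,\qquad 2\mu+2\gamma<\frac{a}{2(1-a)}.
\end{equation}

On each interval $[m,m+1)$ with $m$ an integer, which we call \emph{period} $m$, let $y^s$ solve
\begin{equation}\label{eq:flow}
\dot y\in-G(t,y)-\NX(y),\qquad y(m)=x^s(m),
\end{equation}
where $G(t,y)=\FF(y)+\eps(t)Sy$. So $y^s$ follows the mean flow and jumps back to the algorithm at integer times. Let $E^s_m$ be the supremum of the distance between $x^s$ and the solution of \eqref{eq:flow} over the closed interval $[m,m+1]$. It also bounds the jump of $y^s$ at $m+1$.

\begin{lemma}\label{lem:noise}
For every fixed $s$, every $m$ and every $\nu>0$,
\[
\PP(E_m^s>\nu)\le2\exp\big(-\nu^2/(C\alpha(m))\big).
\]
\end{lemma}
\begin{proof}
We may assume that $\nu^2/\alpha(m)$ exceeds a large constant, since otherwise the bound is trivial. For the iterations that meet the period, put $y_k=y(t_k\vee m)$, $d_k=x^k-y_k$ and $\zeta_k=\hat F(x^k,\xi^k)-\FF(x^k)$. The first $d_k$ is zero and the next has norm at most $C\alpha(m)$. For the remaining steps, nonexpansiveness of the projection gives
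\begin{multline*}
\|x^{k+1}-y_k\|^2\le\|d_k\|^2\\-2\alpha_k\langle G(t_k,x^k)+\zeta_k,d_k\rangle+C\alpha_k^2 .
\end{multline*}
Testing \eqref{eq:flow} against $x^{k+1}\in\X$ and using \eqref{eq:energy} gives
\[
\|d_{k+1}\|^2\le\|x^{k+1}-y_k\|^2+2\alpha_k\langle G(t_k,y_k),d_k\rangle+C\alpha_k^2 .
\]
Therefore
\[
\|d_{k+1}\|^2\le(1+2\alpha_k)\|d_k\|^2-2\alpha_k\langle\zeta_k,d_k\rangle+C\alpha_k^2 .
\]
Over the period, $\sum_k\alpha_k\le2$ and $\sum_k\alpha_k^2\le2\alpha(m)$. Divide by the running product of the factors $1+2\alpha_k$, which is at most $e^4$, and stop when $\|d_k\|$ first exceeds $\nu/2$. The noise terms form a martingale with increments bounded by $C\alpha_k\nu$. Stopping can occur only if this martingale reaches $e^{-4}\nu^2/8$. The Azuma--Hoeffding inequality bounds the probability of this event as claimed. Between grid times, $y$ moves by at most $C\alpha(m)\le\nu/2$.
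\end{proof}

Set $\nu_m=m^{-2\mu-2\gamma}$, and call period $m$ \emph{accurate} for $s$ if $E_m^s\le\nu_m$. By Lemma~\ref{lem:noise} and \eqref{eq:gamma},
\begin{equation}\label{eq:acc}
\PP(E^s_m>\nu_m)\le Cm^{-2}.
\end{equation}
By independence, this also holds at the random gains $s$ and $s\pm\eta$.

These errors could be amplified exponentially over many periods. The next lemma shows that a small one-sided input prevents this. A \emph{path with input} $\pi$ is a right-continuous function $u$ with values in $\X$ that is Lipschitz between locally finitely many jumps and satisfies $\dot u\in-\FF(u)-\pi-\NX(u)$ a.e.

\begin{lemma}\label{lem:comp}
Let $u,v$ be paths with inputs $\pi,\pi'$ on an interval that starts at $T$, and let $\nu>0$. Suppose that:
\begin{enumerate}
\item $u(T)\le v(T)+\nu\one$;
\item the norms of the jumps of $u$ and $v$ sum to at most $\nu$ on every interval of length one;
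\item a.e., $\pi_l-\pi'_l\ge6\nu$ for every $l$ with $u_l>v_l$.
\end{enumerate}
Then $u\le v+3\nu\one$ on the whole interval. \fineass
\end{lemma}
\begin{proof}
Let $\delta(T)=\nu$, let $\dot\delta=-\delta$ between jumps, and increase $\delta$ by the norm of each jump of $u$ or $v$. Then $0\le\delta\le\nu+\nu/(1-e^{-1})\le3\nu$. The vector $w=(u-v-\delta\one)_+$ vanishes at $T$ and does not increase at jumps.

By \eqref{eq:lattice}, $u-w$ and $v+w$ belong to $\X$. The normal terms therefore contribute nonpositively to the derivative of $\|w\|^2$. Using \eqref{eq:kamke} on the coordinates with $w_l>0$, we obtain
\begin{align*}
\tfrac12\tfrac{d}{dt}\|w\|^2&\le\langle w,\FF(v)-\FF(u)+\pi'-\pi+\delta\one\rangle\\
&\le\textstyle\sum_lw_l(\|w\|_\infty+2\delta-6\nu)\le\sqrt n\,\|w\|^2 .
\end{align*}
Gronwall's inequality gives $w\equiv0$.
\end{proof}

We now take $s$ random and define the oscillation
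\[
\omega_m=\sup_{t\in[m,m+1)}\|y^s(t)-y^s(m)\|.
\]
A small oscillation forces a small speed.

\begin{lemma}\label{lem:speed}
For $m\ge1$, there is a subset of period $m$, of measure at least $1/4$, on which the inclusion in \eqref{eq:flow} holds and $\|\dot y^s\|\le C(\omega_m+m^{-\mu-1})$. \fineass
\end{lemma}
\begin{proof}
Write $y=y^s$, $\lambda=\omega_m+m^{-\mu-1}$ and $g=G(m,y(m))$. By \eqref{eq:epsvar}, $\|G(t,y(t))-g\|\le C\lambda$ on the period. Let $z$ be the left limit of $y$ at $m+1$, and let $\psi(t)=\langle g,y(t)-z\rangle$. By \eqref{eq:energy}, $\dot\psi\le-\frac12\|\dot y\|^2+C\lambda^2$, and hence
\[
\psi(t)\ge\tfrac12\textstyle\int_t^{m+1}\|\dot y\|^2-C\lambda^2 .
\]
Testing \eqref{eq:flow} against $z$ gives
\[
\psi(t)\le-\tfrac12\tfrac{d}{dt}\|y-z\|^2+C\lambda^2 .
\]
Integrating both bounds yields $\int_m^{m+1}(t-m)\|\dot y\|^2dt\le C\lambda^2$. Markov's inequality on the second half of the period completes the proof.
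\end{proof}

The following estimate is the core of the analysis. It says that the motion becomes slower than the regularization $\eps(m)\asymp m^{-\mu}$ itself.

\begin{lemma}\label{lem:key}
For all $m\ge1$, $\PP(\omega_m>Cm^{-\mu-\gamma})\le Cm^{-\gamma}$. \fineass
\end{lemma}
\begin{proof}
Let $H(\kappa)$ be the statement that, for some $C$ and all $m\ge1$,
\[
\PP(\omega_m>Cm^{-\kappa})\le Cm^{-\gamma}.
\]
The statement $H(0)$ holds because $\X$ is bounded. We prove that $H(\kappa)$ implies $H(\kappa+\gamma)$ whenever $0\le\kappa\le\mu$. Since $H(\kappa)$ weakens as $\kappa$ decreases, this gives $H(\mu)$ and then $H(\mu+\gamma)$. The number of steps depends only on $(a,b)$, so the constants remain polynomial. We may assume $m\ge32$, and we put $m_0=\lfloor m/2\rfloor$.

\emph{Step 1: slow times.} By $H(\kappa)$ and Markov's inequality, with probability at least $1-Cm^{-\gamma}$, at least half of the periods in $[m_0,m)$ have oscillation at most $Cm^{-\kappa}$. Lemma~\ref{lem:speed} then provides a set $\mathcal A\subseteq[m_0,m)$ with
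\[
|\mathcal A|\ge m/16,\qquad\|\dot y^s\|\le Cm^{-\kappa}\ \text{ on }\mathcal A .
\]

\emph{Step 2: time change.} Fix $h\in[0,1)$, and let $\tau:[m_0,m]\to[m_0,m+h]$ be the inverse of the bi-Lipschitz map
\[
t\mapsto t-h\,|\mathcal A\cap[m_0,t]|/|\mathcal A| .
\]
Then $0\le\tau(t)-t\le1$. Moreover, a.e., $\dot\tau=1$ when $\tau\notin\mathcal A$, and $0\le\dot\tau-1\le32/m$ when $\tau\in\mathcal A$. The function $z=y^s\circ\tau$ is a path with input
\[
\eps(\tau)Sz-(\dot\tau-1)\dot y^s(\tau)=\eps(t)Sz+\Delta(t).
\]
By \eqref{eq:epsvar}, Step 1, $\kappa\le\mu$ and \eqref{eq:gamma},
\[
\|\Delta\|\le Cm^{-\kappa-1}\le Cm^{-\mu-\kappa-2\gamma}.
\]
This construction is pathwise, so $\tau$ need not be adapted.

\emph{Step 3: comparison.} Note that $\nu_m\le m^{-\mu-\kappa-2\gamma}$ as well. Let $\eta=C_1m^{-\kappa-2\gamma}$, with $C_1$ a sufficiently large constant. If $\eta>\frac12$, then $\omega_m\le C\eta$ and there is nothing to prove. Otherwise, by \eqref{eq:acc}, all periods in $[m_0,m)$ are accurate for $s$ and $s\pm\eta$, outside an event of probability $C/m$. The jumps of $z$ and $y^{s\pm\eta}$ then sum to at most $\nu=C_2\nu_m$ on unit intervals, where $C_2$ does not depend on $C_1$.

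We apply Lemma~\ref{lem:comp} to $(u,v)=(y^{s+\eta},z)$ and to $(u,v)=(z,y^{s-\eta})$. The values at $m_0$ are ordered by \eqref{eq:order}. In both cases, $u_l>v_l\ge1$ implies
\[
\pi_l-\pi_l'\ge\eps(m)\eta-\|\Delta\|\ge6\nu,
\]
by the choice of $C_1$. Evaluating at time $m$ gives, for all $h\in[0,1)$,
\[
x^{s+\eta}(m)-3\nu\one\le y^s(m+h)\le x^{s-\eta}(m)+3\nu\one .
\]
Hence $\omega_m\le\|x^{s-\eta}(m)-x^{s+\eta}(m)\|_1+C\nu_m$.

\emph{Step 4: averaging over the gain.} The vector in this norm is nonnegative by \eqref{eq:order}, and $\eta$ is deterministic. By \eqref{eq:shift}, the expectation of the norm is at most $2nDN\eta$. So the norm is at most $C\eta m^\gamma$ outside an event of probability $m^{-\gamma}$. This proves $H(\kappa+\gamma)$.
\end{proof}

These lemmas yield the main result.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:X}--\ref{as:step}, for every $x^0\in\X$:
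\begin{enumerate}
\item[(i)] the sequence $(x^k)$ of Algorithm~\ref{alg} converges almost surely to a solution of \eqref{eq:svi};
\item[(ii)] for all $k\ge1$,
\[
\PP\big(r(x^k)>Ck^{-b}\big)\le Ck^{-c},
\]
where $c>0$ depends only on $(a,b)$, and $C$ is polynomial in $n$ and $D$ and otherwise independent of the game.
\end{enumerate}
If the expected costs are pseudoconvex in the agents' own variables, the limit is a v-SGNE. \fineass
\end{theorem}
\begin{proof}
We start with (ii). Let $t_k$ lie in period $m$, where we may assume $m\ge1$. With probability at least $1-Cm^{-\gamma}$, this period is accurate and $\omega_m\le Cm^{-\mu-\gamma}$. Take a time $t$ given by Lemma~\ref{lem:speed} and put $y=y^s(t)$. By \eqref{eq:flow},
\[
y=\proj_\X\big(y-\FF(y)-\eps(t)Sy-\dot y\big),
\]
so $r(y)\le\|\eps(t)Sy+\dot y\|\le Cm^{-\mu}$. Also $\|x^k-y\|\le2\omega_m+\nu_m$. Since $m\asymp k^{1-a}$, claim (ii) follows with $c=\gamma(1-a)$.

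For (i), fix $\eta\in(0,\frac12]$ and let $m_j=\lceil j^{2/\gamma}\rceil$. By the Borel--Cantelli lemma, almost surely, all late periods are accurate for $s$ and $s\pm\eta$, and $\omega_{m_j}\le Cm_j^{-\mu-\gamma}$ for all large $j$. Lemma~\ref{lem:speed} gives times $T_j$ in period $m_j$ with $\|\dot y^s(T_j)\|=o(\eps(T_j))$.

The \emph{constant} function $z_j=y^s(T_j)$ is a path with input $\eps(T_j)Sz_j+\dot y^s(T_j)$. By \eqref{eq:order} and accuracy,
\[
y^{s+\eta}(T_j)-2\nu_{m_j}\one\le z_j\le y^{s-\eta}(T_j)+2\nu_{m_j}\one .
\]
We apply Lemma~\ref{lem:comp} twice, with $\nu=4\nu_{m_j}=o(\eps(T_j))$.

For $(u,v)=(z_j,y^{s-\eta})$ on $[T_j,\infty)$, the input gap in condition 3) is at least $(\eta-o(1))\eps(T_j)$, because $\eps$ is nonincreasing. For $(u,v)=(y^{s+\eta},z_j)$ on $[T_j,T_{j+1}]$, the same lower bound holds, because $\eps(T_{j+1})/\eps(T_j)\to1$. Thus, for large $j$,
\begin{align*}
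z_j&\le y^{s-\eta}(t)+12\nu_{m_j}\one&&(t\ge T_j),\\
y^{s+\eta}(t)&\le z_j+12\nu_{m_j}\one&&(T_j\le t\le T_{j+1}).
\end{align*}
It follows that, almost surely,
\[
\limsup_{t\to\infty}x^{s+\eta}(t)\le\limsup_{j\to\infty}z_j\le\liminf_{t\to\infty}x^{s-\eta}(t).
\]
Taking expectations and using \eqref{eq:shift} on both sides gives
\[
\EE\big[\limsup_tx_l^s(t)-\liminf_tx_l^s(t)\big]\le2DN\eta
\]
for every $l$. Since $\eta$ is arbitrary, $x^k$ converges almost surely. By (ii) and the continuity of $r$, the limit solves \eqref{eq:svi}.
\end{proof}

\begin{remark}
If $\X=\Omega$, the gain is common and $a>1/2$, then Algorithm~\ref{alg} is an instance of the scheme of \cite{koshal}. The same iteration therefore works both for monotone games and for games with strategic complements, and the agents need not know which case they are in. \fineass
\end{remark}

\subsection{Discussion on the step size and regularization sequences}\label{sec:sharp}
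In a monotone game, regularization damps rotations. Here it may leave the game nonmonotone, and its role is to move the state away from places where noise is strongly amplified. The next result shows that it cannot be dispensed with. It also shows that both inequalities on $a$ in Assumption~\ref{as:step} are needed for the rate $k^{-b}$, up to the cases of equality. We write $b=\infty$ for $\eps_k\equiv0$.

\begin{theorem}\label{th:lower}
Run Algorithm~\ref{alg} with any $a\in(0,1)$ and $b\in(0,\infty]$, and let
\[
\rho>\rho^*\coloneqq\min\{b,\ 1-a,\ (a/2-b)_+\}.
\]
For every large $k$, there is a game with convex costs that satisfies Assumptions~\ref{as:X}--\ref{as:L}, with $\X=[1,3]^n$ and $n=O(\log k)$, such that $\PP(r(x^k)\ge k^{-\rho})\ge1/12$ for $x^0=\one$. \fineass
\end{theorem}

We always have $\rho^*\le1/5$, and $\rho^*=0$ when $b=\infty$. Hence no bound of the form $\operatorname{poly}(n)k^{-\rho}$ holds with $\rho>1/5$. Without regularization, none holds with any $\rho>0$.

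\begin{proof}
First take $n=1$ and $\hat F\equiv-\lambda$, with $\lambda=\max\{\eps_k,1/t_k\}\le1$. If $\lambda=\eps_k$, the iterate stays at $1$ until step $k$. If $\lambda=1/t_k$, then $x^k\le2$. In both cases $r(x^k)=\lambda$, which settles the terms $b$ and $1-a$.

For the last term, give each agent one coordinate. Let $w=x-2\one$, let $Z$ be the lower shift matrix, and set
\[
A=I-2Z,\qquad\hat F(x,\xi)=\tfrac14(Aw+\xi\mathrm e_1),
\]
where $\xi$ is a fair sign and $\mathrm e_1$ is the first unit vector. Assumptions~\ref{as:X}--\ref{as:L} hold. Fix a small $\chi>0$ and put $\vartheta=k^{\chi-\min\{b,a/2\}}$. The constants in this proof do not depend on $n$.

\emph{The projection is eventually inactive.} The first coordinate evolves autonomously, and its mean flow satisfies $\frac d{dt}|w_1|\le-\frac14|w_1|+4\eps(t)$. Lemma~\ref{lem:noise} uses no relation between $a$ and $b$. Applied in dimension one with $\nu=\vartheta$, it shows that $|w_1|=O(\vartheta)$ on $[t_k/2,t_k]$ with probability $1-o(1)$. For $l\ge2$,
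\[
|w_l^{j+1}|\le(1-\tfrac{\alpha_j}4)|w_l^j|+\tfrac{\alpha_j}4\big(2|w_{l-1}^j|+16\eps_j\big).
\]
So a bound $M$ on $|w_{l-1}|$ gives the bound $2M+O(\vartheta)$ on $|w_l|$ after $O(\log k)$ time units. Hence $|w_l|\le C_02^l\vartheta$ on $[3t_k/4,t_k]$ for all $l=O(\log k)$. Choose the largest $n$ with $C_02^n\vartheta\le\frac12$. With probability $1-o(1)$, the projection is inactive on this interval and $r(x^k)\ge|\FF_n(x^k)|$.

\emph{The noise is amplified.} Choose $J$ with $\sum_{j=J}^{k-1}\alpha_j/4=n-1+o(1)$, so that $k-J=O(n/\alpha_k)$. Condition on $s$ and $x^J$, and run the recursion from step $J$ without projection. Then $\FF_n(x^k)$ is a constant plus $\sum_{j=J}^{k-1}q_j\xi^j$, where
\begin{align*}
q_j&=-\tfrac{\alpha_j}{16}[AM_{k-1}\cdots M_{j+1}]_{n1},\\
M_j&=I-\alpha_j(\tfrac14A+\eps_jS).
\end{align*}
Without regularization the matrices commute, and the sum telescopes:
\[
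\textstyle\sum_jq_j=\frac14[M_{k-1}\cdots M_J]_{n1}=2^{n-3}\,\PP(B=n-1).
\]
Here $B$ is a sum of independent Bernoulli variables with means $\alpha_j/4$. Its law is within $O(n\alpha_k)$ in total variation of the Poisson law with the same mean. By Stirling's formula, $\PP(B=n-1)$ is therefore of order $n^{-1/2}$.

The matrices $M_j$ are nonnegative, and regularization changes each entry of their products by a relative amount $O(n\eps_k)$. These entries are at most $2^n$. So $\sum_jq_j$ changes by $O(n^22^n\eps_k)$, which is negligible. By the Cauchy--Schwarz inequality, for some $c'>0$ and large $k$,
\[
\Sigma\coloneqq\big(\textstyle\sum_jq_j^2\big)^{1/2}\ge c'2^n\sqrt{\alpha_k}/n\ge2k^{-(a/2-b)_+-2\chi}.
\]
The sum $\sum_jq_j\xi^j$ is symmetric and has fourth moment at most $3\Sigma^4$. The Paley--Zygmund inequality thus gives $|\FF_n(x^k)|\ge\Sigma/2$ with probability at least $3/32$. Restoring the projection costs $o(1)$ in probability, and $\chi$ is arbitrary.
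\end{proof}

\section{Average price caps}\label{sec:caps}
A cap such as \eqref{eq:cap} violates \eqref{eq:lattice}. This is a real obstacle to the variational approach: unless PPAD has randomized polynomial-time algorithms, no method has a guarantee like Theorem~\ref{th:main}(ii) for \eqref{eq:svi} under a cap.

\begin{proposition}\label{pr:hard}
Consider deterministic games with strategic complements, scalar decisions, costs linear in the own decision, and one cap on $\sum_lx_l$. Given $1/\eta$ in unary, it is PPAD-hard to find $x\in\X$ with $\max_{y\in\X}\langle\FF(x),x-y\rangle\le\eta$. \fineass
\end{proposition}
\begin{proof}
Finding a Nash equilibrium of a bimatrix game $(R,Q)$ to inverse-polynomial accuracy is PPAD-hard \cite{cdt}. We may take the entries in $[1,2]$, and we use the classical symmetrization
\[
A=\begin{bmatrix}0&R\\Q^\top&0\end{bmatrix}.
\]
Let $J_l=-x_l(1+(Ax)_l)$ and $\X=\{x\in[0,1]^n:\sum_lx_l\le1\}$. A translation and a polynomial rescaling give the normalizations of \S\ref{sec:game}.

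Write $x=(u,v)$, let $U,V$ be the sums of the entries of $u,v$, and let $M=\max_l(Ax)_l$. The quantity to be bounded equals
\[
(1+M)(1-U-V)+\textstyle\sum_lx_l\big(M-(Ax)_l\big).
\]
Suppose it is at most $\eta\le1/27$, and assume $U\ge V$ by symmetry. The first term gives $U\ge1/3$. Since $M\ge U$ and $Rv\le2V\one$, the second gives $U(U-2V)\le\eta$, so $V\ge1/9$. Dividing the second term by $UV$ shows that $(u/U,v/V)$ is a $27\eta$-equilibrium of $(R,Q)$.
\end{proof}

The obstacle disappears if we ask only for an SGNE. In the ride-hailing game, Algorithm~\ref{alg} itself suffices. Let the firms update \emph{quotes} $x_{i,h}\in[p_0,p_{i,h}^{\max}]$, with no shared constraint, using the field
\begin{equation}\label{eq:quote}
\varphi_{i,h}\Big(x_{i,h},\ \min\Big\{\sum_{j\ne i}x_{j,h},\,N\bar p_h-x_{i,h}\Big\},\ \xi\Big).
\end{equation}
After a change of units, this field satisfies Assumptions~\ref{as:X}--\ref{as:L}. The posted prices are $p_{i,h}=p_0+\lambda_h(x_{i,h}-p_0)$, where $\lambda_h$ is the largest number in $[0,1]$ for which \eqref{eq:cap} holds.

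\begin{corollary}\label{co:ride}
Under Assumption~\ref{as:step}, for all parameter values in \S\ref{sec:app} and all initial quotes, the posted prices are feasible at every iteration and converge almost surely to an SGNE of \eqref{eq:ride}--\eqref{eq:cap}. \fineass
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}, the quotes converge to a solution $x$ of the SVI of \eqref{eq:quote} on the box. The posted prices depend continuously on the quotes, so they converge to some $p$. The areas are independent. We fix one, drop its index, and write $P=N\bar p_h$ and $\bar\varphi_i=\EE\varphi_{i,h}$.

If $\sum_ix_i\le P$, then $p=x$ and the truncation in \eqref{eq:quote} is inactive. By single crossing, each $p_i$ is a best response on its whole interval.

Otherwise $\sum_ip_i=P$, so no firm can raise its price. A firm with $x_i=p_0$ cannot lower it either. If $x_i>p_0$, then $\bar\varphi_i(x_i,P-x_i)\le0$. For $q\in[p_0,p_i]$, complementarity and single crossing give
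\[
\bar\varphi_i(q,P-p_i)\le\bar\varphi_i(q,P-x_i)\le0 .
\]
So lowering the price does not reduce the cost.
\end{proof}

For games that are not aggregative, we can use a single-sample version of Topkis's ascending scheme \cite{topkis}. Unlike Algorithm~\ref{alg}, it needs a prescribed starting point and may fail with a small probability.

Let $\X=\{x\in\Omega:Wx\le d\}\ne\emptyset$, where $W\ge0$ and each row of $W$ involves at most one coordinate of each agent. Let $\ell$ be the bottom corner of $\Omega$, and let $u_l(x)$ be the largest feasible value of $x_l$ given the other coordinates. The function $u_l$ is continuous and nonincreasing. Each agent's feasible set is a box, so the first-order conditions for an SGNE say that all the residuals
\[
r_l(x)=\big|x_l-\proj_{[\ell_l,u_l(x)]}(x_l-\FF_l(x))\big|
\]
vanish. Given $\delta\in(0,1)$, now set $\alpha_k=(k+1)^{-2/3}$ and $\eps_k^2=2\alpha_k\log(4n(k+1)^2/\delta)$. Starting from $x^0=z^0=\ell$, compute
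\[
z^{k+1}=(1-\alpha_k)z^k+\alpha_k\big(x^k-\hat F(x^k,\xi^k)\big).
\]
Then obtain $x^{k+1}$ by replacing each $x_l$, in turn, with $\max\{x_l,\min\{z_l^{k+1}-\eps_k,u_l(x)\}\}$.

\begin{proposition}\label{pr:caps}
Under Assumptions~\ref{as:Z} and \ref{as:L}, these iterates are feasible and converge. With probability at least $1-\delta$, for all $l$ and $K$,
\[
\frac1K\sum_{k=1}^Kr_l(x^k)=O\Big(\frac{D+\sqrt{\log(nK/\delta)}}{K^{1/3}}\Big),
\]
and the limit satisfies the first-order conditions. Under pseudoconvexity it is an SGNE. \fineass
\end{proposition}
\begin{proof}
The iterates are feasible and nondecreasing by construction. The map $\Theta(x)=x-\FF(x)$ preserves order and takes values in $[0,D+1]^n$. Define $\bar z^k$ like $z^k$, with $\FF$ in place of $\hat F$. Then $\bar z^{k+1}$ is an average of $\Theta(x^0)\le\dots\le\Theta(x^k)$. Its weights are at most $\alpha_k$, because $\alpha_j(1-\alpha_{j+1})\le\alpha_{j+1}$. By the Azuma--Hoeffding inequality and a union bound, $\|z^{k+1}-\bar z^{k+1}\|_\infty\le\eps_k$ for all $k$, with probability at least $1-\delta$.

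On this event, step $k$ never raises $x_l$ above $\Theta_l(x^k)$. Thus $x^k\le\ell\vee\Theta(x^k)$ for all $k$. For $k\ge1$, we also have $x_l^k\ge\min\{\bar z_l^k-2\eps_{k-1},u_l(x^k)\}$. Therefore
\begin{align*}
r_l(x^k)&=\big(\min\{\Theta_l(x^k),u_l(x^k)\}-x_l^k\big)_+\\
&\le\Theta_l(x^k)-\bar z_l^k+2\eps_{k-1}\\
&=(\bar z_l^{k+1}-\bar z_l^k)/\alpha_k+2\eps_{k-1}.
\end{align*}
The increments of $\bar z_l^k$ are nonnegative and sum to at most $D+1$, which gives the bound. By continuity, every $r_l$ vanishes at the limit.
\end{proof}

\section{Conclusion}
Strategic complementarity can replace monotonicity in single-sample Tikhonov equilibrium seeking. One random gain gives almost sure convergence from every initial point and a polynomial last-iterate rate, even when the mean dynamics has cycles or chaotic orbits. The exponent $1/5$ is exact for this iteration with power-law parameters, although we do not claim that it is optimal among all algorithms. Price caps separate the two solution concepts: variational equilibria are PPAD-hard, while generalized equilibria, including those of the ride-hailing market, remain tractable. It remains open whether Theorem~\ref{th:main} holds, possibly with redrawn gains, when complementarity is assumed only in expectation.

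\end{document}
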